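# Algebraic Ground Truth Inference Beyond the Parameter Count via Integer Sample Statistics

Claude

*Autonomous unpublished manuscript*

This paper shows that the vote counts of an error independent sample determine its ground truth statistics for many more labels than a probability model can identify. Suppose $n\ge3$ classifiers each give one of $d\ge2$ responses, and the items carry $L$ hidden labels. The independent model has more unknowns than equations once $L$ exceeds

$$\rho=\frac{d^n}{n(d-1)+1}.$$

Beyond $\rho$ its real solutions form a continuum (Theorem 1). We prove that for a random independent sample this continuum can nevertheless contain just one integer solution, up to renaming labels.

- When all classifiers' rates have denominators of the same size, the ambiguity is subpolynomial in the sample size up to $(2-o(1))\rho$ labels (Theorem 2).
- For fixed $n$ and large $d$ the solution is unique in the same asymptotic range. Three classifiers reach about $2d^2/3$ labels, where the real limit is about $d^2/3$ (Theorem 3).
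- When one classifier has much larger denominators, uniqueness holds almost up to the ceiling $d^{n-1}$. Binary classifiers reach $2^{n-1}-n$ labels, where the real limit is $2^n/(n+1)$ (Theorem 4).

Definitions come first, then the theorems with their proofs. The main work is Theorem 2, which uses Fourier decoupling. We end with numerical values and a comparison to earlier results, including what remains open.

## 1. Definitions of the sample counts

### 1.1. Ground truth counts and observable counts

Write $[d]=\{1,\dots,d\}$. A *table* is an array of nonnegative integers indexed by the voting patterns $[d]^n$. The table $X_\ell$ counts the patterns among items with true label $\ell$. These tables fix every prevalence and response rate of the sample. An evaluator sees only

$$T=X_1+\dots+X_L .$$

### 1.2. Error independence on a sample

We use the multi-class form of the definition in (Anonymous, Section 1.5). Within each label, all mixed central sample moments of response indicators of distinct classifiers vanish. Equivalently, each nonzero $X_\ell$ is proportional to the tensor product of its marginals.

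A tensor product of primitive integer vectors is primitive. So an *independent table* is one of the form

$$a^1\otimes\dots\otimes a^n,\qquad a^i\in\mathbb Z_{\ge0}^d .$$

We allow the zero table. Sort the other independent tables by the dyadic sizes $h_1,\dots,h_n$ of the largest entries of their factors. Each class has $O((h_1\cdots h_n)^d)$ members. Hence

$$\#\{\text{independent tables with entries}\le B\}=O(B^d\log^nB). \tag{1}$$

### 1.3. Explanations of the observed counts

An *explanation* of $T$ is a list of $L$ independent tables with sum $T$. There is no restriction on their totals or on the sizes of their factors. A sample is *determined* if every explanation of $T$ is a permutation of $(X_1,\dots,X_L)$.

### 1.4. Random independent samples

Fix $n,d,L$. Let $X_\ell=a_\ell^1\otimes\dots\otimes a_\ell^n$, with all entries of all factors drawn independently, those of $a_\ell^i$ uniformly from $[H_i]$. Put $N=H_1\cdots H_n$. The expected sample size has order $N$, and the entries of $T$ are at most $LN$. The sample is *balanced* if all $H_i$ equal one number $H$.

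"Almost every sample" means with probability tending to one as $\min H_i\to\infty$. In particular, almost every sample avoids any fixed proper algebraic subset of the factor space. **Our question is how large $L$ can be while almost every sample is still determined.**

### 1.5. Spread configurations

We abbreviate

$$K=d^n,\quad m=n(d-1),\quad s=(n-1)(d-1)+1,\quad D=1+m+\tbinom n2(d-1)^2 .$$

A *point* is a tuple $u=(u^1,\dots,u^n)$ of nonzero vectors in $\mathbb C^d$. Let $W(u)$ be the span of the tensors $v^1\otimes\dots\otimes v^n$ in which $v^i=u^i$ for all but at most two $i$. It has dimension $D$. Points $u_1,\dots,u_L$, with repeats allowed, are *spread* if

$$\sum_{\ell=1}^L\dim\big(Z\cap W(u_\ell)\big)\le s\dim Z\quad\text{for every subspace }Z\subset\mathbb C^K. \tag{2}$$

Let $\Lambda(n,d)$ be the largest size of a spread configuration.

## 2. Proofs of the theorems

### 2.1. The real limit and the integer limit

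**Theorem 1** *Let the $H_i$ be arbitrary. If $L>\rho$, then for almost every sample the ground truth lies on a positive-dimensional family of decompositions of $T$ into $L$ positive real rank-one arrays. If $L>d^{n-1}$, almost no sample is determined.*

Both parts are routine, and serve to mark out the range of interest. Positive rank-one arrays form a manifold of dimension $m+1$. Away from a proper algebraic set, the map adding $L$ of them has locally constant rank, at most $K$. Its fibres there have dimension at least $L(m+1)-K>0$.

For the second part, there are $N^{dL}$ draws and $O(N^K)$ possible tables $T$. The factors of a given $X_\ell$ are fixed by their first coordinates, whose product is an entry of $X_\ell$. By the divisor bound, the table of a determined sample comes from only $N^{o(1)}$ draws. The probability of being determined is thus at most $N^{K-dL+o(1)}$.

### 2.2. Twice the parameter count

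**Theorem 2** *Let $L\le\Lambda(n,d)$ and $\varepsilon>0$. For almost every balanced sample, $T$ has at most $N^\varepsilon$ explanations, and none of them contains a zero table. Moreover*

$$\Lambda(3,d)\ge d\left\lfloor\frac{2d-1}{3}\right\rfloor,\qquad \Lambda(n,d)=(2-o(1))\,\rho\quad\text{as }d^n\to\infty. \tag{3}$$

We would like to show that two draws rarely give the same table. Counted over all draws, this is false. For $n=3$, draws whose third factors all equal one fixed vector already give at least a constant times $H^{4dL-2d^2}$ colliding pairs. This exceeds the number $H^{3dL}$ of draws once $L>2d$.

We therefore count collisions only near spread configurations. We first show that these are typical, then state two analytic inequalities, and then combine them.

#### 2.2.1. Existence of spread configurations

For fixed $\dim Z$, failure of (2) is a Zariski closed condition on the pair $(Z,(u_\ell))$. Grassmannians are complete, so the configurations that are not spread form a Zariski closed set. Subconfigurations of a spread configuration are spread. Hence for $L\le\Lambda$ this closed set is proper, and its real points have measure zero.

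We now prove (3). Taking $Z=\mathbb C^K$ and using the identity $s(m+1)=2D-d$ gives

$$\Lambda\le sK/D=(2-d/D)\rho .$$

Since $d/D\to0$, it suffices to match $sK/D$ asymptotically.

A word in $[d]^n$ defines a point made of coordinate vectors. Its $W$ is the coordinate subspace on the Hamming ball of radius 2 about the word. Suppose no word lies in more than $s$ of the chosen balls. Order the coordinates. The vectors of $Z$ have exactly $\dim Z$ leading positions. The leading positions of $Z\cap W(u_\ell)$ are among these and lie in the $\ell$-th ball. So (2) holds.

*Three classifiers.* Take each constant word $\lfloor s/3\rfloor$ times. Any word is within distance 2 of at most three constant words. This gives the first bound in (3).

*Large $d$.* Fix $\gamma\in(0,1)$ and choose $\lfloor(1-\gamma)sK/D\rfloor$ words at random. By Chernoff's bound, a given word lies in more than $s$ balls with probability at most $e^{-\gamma^2s/2}$. This is below $1/K$ for large $d$, uniformly in $n$.

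*Bounded $d$ and large $n$.* We use the stationarity argument of (Blomenhofer and Casarotti, 2023). For general points put $W_j=W(u_j)$ and

$$b_k=\dim\big(W_0\cap(W_1+\dots+W_k)\big).$$

This sequence is nondecreasing and bounded by $D$. Suppose $b_k=b_{k+1}>0$. Then the intersection is unchanged if we add $W_{k+1}$ and remove $W_1$. After $k$ such exchanges it equals $W_0\cap(W_{k+1}+\dots+W_{2k})$. So some fixed nonzero vector lies in the sum of $k$ general spaces.

The vectors with that property form a subspace invariant under $GL_d(\mathbb C)^n$, which acts irreducibly on $\mathbb C^K$. The sum of $k$ general spaces is therefore everything, and $kD\ge K$.

If $b_k>0$, two consecutive terms of $b_k,\dots,b_{k+D}$ agree, so $(k+D)D>K$. Thus $\lfloor K/D\rfloor-D$ general spaces are linearly independent. Repeating each $s$ times gives a spread configuration. Here $D^2=o(K)$, which completes the proof of (3).

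#### 2.2.2. Two inequalities

The first is the local Brascamp–Lieb inequality (Bennett et al., 2010, Theorem 2.2), rescaled to a ball of any radius $R$. Let subspaces $W_\ell\subset\mathbb R^K$ satisfy $\sum_\ell\dim(Z\cap W_\ell)\le s\dim Z$ for all $Z$, and let $\pi_\ell$ be the orthogonal projections onto them. There is a constant $C$ such that, for all $R>0$ and all $g_\ell\ge0$,

$$\operatorname*{avg}_{|x|\le R}\ \prod_\ell g_\ell(\pi_\ell x)^{1/s}\le C\prod_\ell\Big(\operatorname*{avg}_{p\in W_\ell,\ |p|\le R}g_\ell(p)\Big)^{1/s}. \tag{4}$$

The second is decoupling for quadratic forms (Guo et al., 2023, Theorem 1.1 with $q=p$), in its usual neighbourhood form. Let $Q$ be a tuple of $J$ real quadratic forms on $\mathbb R^m$. Let $\mathfrak d_{m',J'}$ be the least number of linear coordinates on which $J'$ independent combinations of the forms depend, after restriction to some $m'$-dimensional subspace.

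Split $[0,1]^m$ into cubes $\square$ of side $1/r$, with $r$ a power of two. Suppose $\widehat{g_\square}$ is supported within $Ar^{-2}$ of $\{(z,Q(z)):z\in\square\}$. Then for $2\le p<\infty$,

$$\Big\|\sum g_\square\Big\|_p\le C_{Q,p,A,\varepsilon}\,r^{\Gamma+\varepsilon}\Big(\sum\|g_\square\|_p^p\Big)^{1/p},$$

where

$$\Gamma=\max_{m'\le m,\ J'\le J}\Big[(2m'-\mathfrak d_{m',J'})\big(\tfrac12-\tfrac1p\big)-\tfrac{2(J-J')}p\Big].$$

Divide the $m$ variables into $n$ groups of size $d-1$. Our $Q$ lists all products $z_iz_j$ of variables from different groups. These pairs are the edges of an $(s-1)$-regular graph. We claim that for this $Q$ and $p=2s$ we have $\Gamma\le m(\frac12-\frac1p)$, that is,

$$\Big\|\sum g_\square\Big\|_{2s}^{2s}\le C\,r^{m(s-1)+\varepsilon}\sum\|g_\square\|_{2s}^{2s}. \tag{5}$$

To check this, take a subspace $U$ of dimension $m'$ and $J'$ forms attaining $\mathfrak d_{m',J'}$. Their polarizations vanish on $U\times E$ for some $E\subset U$ of dimension $m'-\mathfrak d_{m',J'}$.

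Regard vectors as linear polynomials in symbols $t_1,\dots,t_m$. The polarization of $Q$ at $(u,v)$ lists the coefficients of the edge monomials in the product $uv$. For $u\in U$ and $v\in E$, these lists span a space of dimension at most $J-J'$.

Use lexicographic order, and let $I_U$ and $I_E$ be the sets of leading symbols of $U$ and $E$. Every edge joining $I_E$ to $I_U$ is the leading monomial of one of the lists. So $J-J'$ is at least the number of such edges.

By regularity there are at least $(s-1)\big(|I_E|-(m-|I_U|)\big)$ adjacent ordered pairs in $I_E\times I_U$. Each edge is counted at most twice. Therefore

$$J-J'\ge\tfrac{s-1}2\,(2m'-\mathfrak d_{m',J'}-m).$$

Since $\frac12-\frac1p=\frac{s-1}{p}$, this is the claimed bound on $\Gamma$.

#### 2.2.3. Counting collisions

**Lemma.** *Let $\alpha\in(0,1)^{ndL}$ be a spread configuration and let $\varepsilon>0$. There is a neighbourhood $\mathcal U$ of $\alpha$ with the following property. After deleting $o(H^{ndL})$ of the draws $a$ with $a/H\in\mathcal U$, the number of pairs of remaining draws with the same table is $O(H^{ndL+\varepsilon})$.*

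It suffices to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$. We will pick a large power of two $r$, independent of $H$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $n,d,L,\alpha,\varepsilon$. They do not depend on $r$ unless this is indicated.

**Coordinates.** For positive factors $a^1,\dots,a^n$, let $y\in\mathbb R^m$ list the ratios $a^i_k/a^i_1$ for $k\ge2$. Put $\lambda=\prod_i(a^i_1/H)$. Then

$$H^{-n}a^1\otimes\dots\otimes a^n=\lambda\Phi(y),\qquad \Phi(y)=(1,y^1)\otimes\dots\otimes(1,y^n).$$

Let $(\lambda_\ell,y_\ell)$ be the coordinates at $a/H=\alpha_\ell$. Write $W(y)$ for the real space $W$ at the point with ratios $y$, and put $W_\ell=W(y_\ell)$.

Define $\mathcal U$ by two requirements for each label $\ell$: that $y$ lie in the open cube of side $r^{-2}$ centred at $y_\ell$, and that $|\lambda-\lambda_\ell|<r^{-2}$. For large $r$ this forces every $a^i_1\ge cH$, where $c=\min\lambda_\ell/2$.

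Expand

$$\Phi(y+t)=\sum_S t^S\,v_S(y) \tag{6}$$

over the monomials $t^S$ with at most one variable from each group. The vectors $v_S(y)$ form a basis of $\mathbb R^K$. This basis and its dual are bounded for bounded $y$. The $v_S(y)$ of degree at most two span $W(y)$.

**Deleting crowded factors.** Put $\delta_*=H^{-d/(d-1)}$. Call two vectors $a,a'\in[H]^d$ *close* if $a_1,a'_1\ge cH$ and all their ratios differ by at most $\delta_*$.

Fix $a_1,a_1'$, with greatest common divisor $g$. For each $k\ge2$, the number $a_ka_1'-a_k'a_1$ is a multiple of $g$ of size at most $\delta_*H^2$. Each value arises from $O(g)$ pairs $(a_k,a_k')$. So the number of close pairs is

$$\lesssim\sum_{g\le H}(H/g)^2(\delta_*H^2+g)^{d-1}\lesssim H^d\log H .$$

Thus only $o(H^d)$ vectors are close to more than $H^\varepsilon$ vectors. Delete every draw that uses one of them.

The remaining draws form a product $\mathcal A_1\times\dots\times\mathcal A_L$. A cube of side at most $\delta_*$ contains the ratios $y$ of at most $H^{n\varepsilon}$ members of $\mathcal A_\ell$.

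**Exponential sums.** For $x\in\mathbb R^K$ set

$$f_\ell(x)=\sum_{\mathcal A_\ell}e^{2\pi i\,x\cdot\lambda\Phi(y)} .$$

These sums have period $H^n$ in every coordinate. Write $\mathcal M$ for the mean over a period cube. By orthogonality, the number of colliding pairs is $\mathcal M\prod_\ell|f_\ell|^2$.

Let $\delta_k=r^{-k-2}$ and $R_k=\delta_k^{-2}$. Split the cube about $y_\ell$ into $r^{km}$ cubes $\tau$ of side $\delta_k$, and let $y_\tau$ be the lowest corner of $\tau$. Let $f_{\ell,\tau}$ be the part of $f_\ell$ with $y\in\tau$.

Fix a weight $w\asymp(1+|x|)^{-K-1}$ of integral one, with $\hat w$ supported in the unit ball. It can be obtained by convolving $(1+|x|)^{-K-1}$ with a nonnegative Schwartz function having that Fourier support. Put $w_R(x)=R^{-K}w(x/R)$. Then $w_R*w_{R'}\lesssim w_{R'}$ for $R\le R'$. Define

$$F_{\ell,k}=\sum_\tau|f_{\ell,\tau}|^{2s},\qquad I(k,R)=\mathcal M\prod_\ell(F_{\ell,k}*w_R)^{1/s}.$$

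The frequencies of $|f_\ell|^{2s}$ are bounded. So this function is reproduced by convolution with a fixed Schwartz function, and $|f_\ell|^{2s}\lesssim|f_\ell|^{2s}*w_1$. Hence

$$\mathcal M\prod_\ell|f_\ell|^2\lesssim_r I(0,R_0). \tag{7}$$

**Enlarging the averaging radius.** We claim that

$$I(k,R_k)\lesssim I(k,R_{k+1}). \tag{8}$$

Write $R=R_{k+1}=r^2\delta_k^{-2}$ and $G_\ell=F_{\ell,k}*w_{R_k}$. The function $G_\ell$ is a nonnegative trigonometric polynomial.

Each of its frequencies has length at most $\delta_k^2$, because of $w_{R_k}$. Each is also a signed sum of $2s$ frequencies from a single $\tau$. By (6) it lies within $O(\delta_k^3)$ of $W(y_\tau)$. The angle between $W(y_\tau)$ and $W_\ell$ is $O(r^{-2})$, and $\delta_k\le r^{-2}$. So every frequency of $G_\ell$ lies within $O(1/R)$ of $W_\ell$.

It follows that $G_\ell$ is reproduced by convolution along $W_\ell^\perp$ with a Schwartz function at scale $R$. A shift of length at most $R$ changes the decay bounds of that function by only a constant. Hence, for any $x_0$ and any $|x|\le R$,

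$$G_\ell(x_0+x)\lesssim g_\ell(\pi_\ell x),\qquad g_\ell(p)=R^{D-K}\int_{W_\ell^\perp}\frac{G_\ell(x_0+p+v)}{(1+|v|/R)^{K+1}}\,dv .$$

The average of $g_\ell$ over $|p|\le R$ is

$$\lesssim (G_\ell*w_R)(x_0)\lesssim(F_{\ell,k}*w_R)(x_0).$$

Since $\alpha$ is spread, (4) gives

$$\operatorname*{avg}_{|x|\le R}\prod_\ell G_\ell(x_0+x)^{1/s}\lesssim\prod_\ell(F_{\ell,k}*w_R)(x_0)^{1/s}.$$

Taking the mean over $x_0$ proves (8).

**Refining the cubes.** With the same $R$, we claim the pointwise bound

$$F_{\ell,k}*w_R\lesssim r^{m(s-1)+\varepsilon}\,F_{\ell,k+1}*w_R . \tag{9}$$

Fix a cube $\tau$ of side $\delta_k$. Define a linear surjection $P:\mathbb R^K\to\mathbb R^{m+J}$ using the basis $v_S(y_\tau)$. It divides the coordinates of degree one by $\lambda_\ell\delta_k$, divides those of degree two by $\lambda_\ell\delta_k^2$, and discards the rest. Its norm is $O(\delta_k^{-2})$. For a frequency with $y=y_\tau+\delta_kz$,

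$$P(\lambda\Phi(y))=\frac\lambda{\lambda_\ell}\,(z,Q(z))=(z,Q(z))+O(r^{-2}).$$

Take a nonzero Schwartz function $\varphi$ with Fourier support in the unit ball. For each $\tau'\subset\tau$ of side $\delta_{k+1}$, form

$$f_{\ell,\tau'}(x)\,\varphi\big((x_0-x)/R\big).$$

The second factor thickens the Fourier support by $1/R$, which $P$ enlarges to $O(r^{-2})$. So $P$ maps the support to within $O(r^{-2})$ of the graph of $Q$ over the corresponding cube of side $1/r$.

For each $x_1\in\ker P$, the restrictions of these functions to $x=x_1+P^{\mathsf T}t$ therefore satisfy the hypothesis of (5) as functions of $t$. Apply (5) and integrate over $x_1$. The Jacobian is the same on both sides. With $\psi_R=R^{-K}|\varphi(\cdot/R)|^{2s}$, the result is

$$|f_{\ell,\tau}|^{2s}*\psi_R\lesssim r^{m(s-1)+\varepsilon}\sum_{\tau'\subset\tau}|f_{\ell,\tau'}|^{2s}*\psi_R .$$

Convolve with $w_R$, use $\psi_R*w_R\asymp w_R$, and sum over $\tau$. This proves (9).

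**Iterating.** By (8) and (9),

$$I(k,R_k)\le C\,r^{L(m(s-1)+\varepsilon)/s}\,I(k+1,R_{k+1}),$$

with $C$ independent of $r$, $k$ and $H$. Now fix $r$ so large that $C\le r^\varepsilon$.

Stop at the first $k$ with $\delta_k\le\delta_*$. Then $r^k\le\delta_*^{-1}\le H^2$. Each $f_{\ell,\tau}$ has at most $H^{n\varepsilon}$ terms, so

$$I(k,R_k)\le r^{kmL/s}H^{2nL\varepsilon}.$$

Together with (7), this gives

$$\mathcal M\prod_\ell|f_\ell|^2\lesssim_r r^{kmL}H^{O(\varepsilon)}\le\delta_*^{-mL}H^{O(\varepsilon)}=H^{ndL+O(\varepsilon)} .$$

The multiple of $\varepsilon$ depends only on $n,d,L$. The lemma is proved.

#### 2.2.4. From collisions to explanations

Fix $\eta>0$, and let $\mathcal E_H$ be any set of at most $H^{ndL-\eta}$ tables. We claim that almost every sample has $T\notin\mathcal E_H$.

Apply the lemma with $\varepsilon=\eta/2$. By Cauchy–Schwarz, the number of undeleted draws in one neighbourhood $\mathcal U$ that have $T\in\mathcal E_H$ is

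$$O\big((H^{ndL-\eta}\,H^{ndL+\eta/2})^{1/2}\big)=o(H^{ndL}).$$

Spread configurations have full measure by Section 2.2.1. So finitely many such neighbourhoods cover all but an arbitrarily small part of the unit cube. The claim follows.

By (1), the tables with entries at most $LN$ have $N^{dL+o(1)}$ explanations in total. At most $N^{dL-\varepsilon+o(1)}$ of these tables have more than $N^\varepsilon$ explanations. At most $N^{d(L-1)+o(1)}$ have an explanation containing a zero table. Almost every sample avoids both sets, which proves Theorem 2.

### 2.3. A unique explanation

The last two theorems use the generalized trisecant lemma (Chiantini and Ciliberto, 2002). If an irreducible nondegenerate complex projective variety has codimension at least $L$, then the span of $L$ general points on it contains no other point of it.

Apply this to the rank-one tensors with $n-1$ factors of length $e$. If

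$$L\le e^{n-1}-(n-1)(e-1)-1, \tag{10}$$

then general rank-one tensors $Y_1,\dots,Y_L$ are linearly independent, and every rank-one tensor in their span is a multiple of one of them.

**Theorem 3** *Let $d\ge3$, and suppose*

$$L\le\min\big\{\Lambda(n,d-1),\ (d-1)^{n-1}-(n-1)(d-2)-1\big\}.$$

*Then almost every balanced sample is determined. For fixed $n$ this bound is $(2-o(1))\rho$ as $d\to\infty$. For $n=3$ and $d\ge6$ it is at least $(d-1)\lfloor(2d-3)/3\rfloor$.*

The numerical statements follow from (3). For the main statement, we hold back one response and use it to reject the false explanations.

Let a superscript $\circ$ denote restriction to responses in $[d-1]$. The table $T^\circ$ comes from a balanced sample with $d-1$ responses. By Theorem 2 we may assume that it has at most $H^{1/2}$ explanations, none containing a zero table.

Let $Y_\ell^i$ be the product of the restricted factors of $X_\ell$ other than the $i$-th. We may assume that the conclusion of (10) holds for $Y^i_1,\dots,Y^i_L$, for every $i$. Let $V$ be the span of the $Y_\ell^n$.

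Condition on all the restricted factors. Consider the counts in which the last classifier responds $d$ and no other classifier does. They form the array

$$S=\sum_\ell c_\ell Y_\ell^n ,$$

where $c_\ell$ is the last entry of $a^n_\ell$. The $c_\ell$ are still independent and uniform in $[H]$.

Each explanation of $T^\circ$ has nonzero terms $Y'_\ell\otimes b'_\ell$, and so fixes a space $V'=\operatorname{span}(Y'_\ell)$. If it extends to an explanation of $T$, then $S\in V'$.

If some $Y^n_\ell\notin V'$, at most one value of $c_\ell$ puts $S$ in $V'$, whatever the other coefficients are. This has probability at most $1/H$. So, outside an event of probability at most $H^{-1/2}$, every explanation $(X'_\ell)$ of $T$ has $V\subset V'$. Comparing dimensions gives $V=V'$.

By (10), we can reorder so that $Y_\ell'$ is a multiple of $Y_\ell^n$. Linear independence then gives $X_\ell'^{\circ}=X_\ell^\circ$.

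Now fix $i$ and restrict every classifier except the $i$-th. Both $X_\ell$ and $X_\ell'$ become $Y_\ell^i$ tensored with a vector. The $Y_\ell^i$ are independent, so the two vectors agree.

Thus $X_\ell$ and $X'_\ell$ agree on all $n$ coordinate lines through their nonzero entry at $(1,\dots,1)$. These lines fix a rank-one array. Hence $X'_\ell=X_\ell$.

### 2.4. Approaching the integer limit

**Theorem 4** *Let $L\le d^{n-1}-(n-1)(d-1)-1$. If $H_1=\dots=H_{n-1}=H$ and $H_n\ge H^{n^2dL}$, then almost every sample is determined.*

By Theorem 1, this range of $L$ is optimal up to a factor $1+o(1)$ as $d^n\to\infty$. The proof is elementary.

Write $X_\ell=Y_\ell\otimes a_\ell^n$ and condition on the $Y_\ell$. We may assume they satisfy the conclusion of (10) with $e=d$. Then $T$ is uniform on $H_n^{dL}$ distinct tables, all lying in

$$U=\operatorname{span}(Y_\ell)\otimes\mathbb R^d .$$

We first count the lists of $L$ independent tables, with entries at most $LN$, whose sum lies in $U$ although some term $X'$ does not. Fix a basis of the linear functionals vanishing on $U$. Some member $\chi$ of this basis has $\chi(X')\ne0$. Once the other $L-1$ terms are chosen, this nonzero value is prescribed.

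Sort the possible $X'$ by the dyadic sizes $h_i$ of their factors. Fix all factors except one of largest size. That factor satisfies a nontrivial linear equation. So each class contributes

$$O\Big(\frac{(h_1\cdots h_n)^d}{\max h_i}\Big)=O\big((h_1\cdots h_n)^{d-1/n}\big)=O(N^{d-1/n})$$

tables. With (1), there are at most $N^{dL-1/n+o(1)}$ such lists, uniformly in the $Y_\ell$.

The probability that $T$ is the sum of one of them is at most

$$N^{dL-1/n+o(1)}H_n^{-dL}=H^{(n-1)dL}N^{-1/n+o(1)}\le N^{-1/n^2+o(1)} .$$

Outside this event, every term of every explanation lies in $U$. By (10), each nonzero term has the form $Y_\ell\otimes b$. By linear independence, the terms with a given $Y_\ell$ add up to $X_\ell\neq0$. There are only $L$ terms, so each label receives exactly one, and the sample is determined.

## 3. Numerical values

Table 1 evaluates the bounds. It reports no experiments: each entry is a statement about the limit of large samples.

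| $n$ | $d$ | real limit $\lfloor\rho\rfloor$ | Theorem 3 | Theorem 4 | integer ceiling $d^{n-1}$ |
|---|---|---|---|---|---|
| 3 | 6 | 13 | 15 | 25 | 36 |
| 3 | 12 | 50 | 77 | 121 | 144 |
| 3 | 30 | 306 | 551 | 841 | 900 |
| 3 | 99 | 3289 | 6370 | 9604 | 9801 |
| 5 | 2 | 5 | – | 11 | 16 |
| 15 | 2 | 2048 | – | 16369 | 16384 |

*Table 1. Numbers of labels for which almost every sample is determined, shown between the two limits of Theorem 1.*

Theorem 2 also covers balanced binary samples. The code of Nordstrom and Robinson (1967) has 256 words of length 15 at mutual distance at least 5. Repeating each word $s=15$ times shows $\Lambda(15,2)\ge3840$. With 3840 labels, the real solutions for fifteen binary classifiers have dimension at least 28672, yet almost every sample has at most $N^\varepsilon$ explanations.

## 4. Comparison to earlier work

### 4.1. Corrada-Emmanuel and coauthors

Sample independence, and its exact solution for three binary classifiers and two labels, appear in (Anonymous) and (Corrada-Emmanuel et al., 2020; Corrada-Emmanuel, 2024). There the polynomial system has two solutions, and an irrational answer warns that independence has failed.

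Our starting point is their observation that ground truth statistics are ratios of integers. Theorems 2 to 4 show that integrality can also identify the ground truth when the polynomial system cannot.

### 4.2. Kruskal, and Allman, Matias and Rhodes

The theorem of Kruskal (1977) gives uniqueness for about $3d/2$ labels with three classifiers. Allman et al. (2009) built a general theory of latent class identifiability on it. Geometric methods prove generic uniqueness closer to $\rho$ (Bocci and Chiantini, 2013; Massarenti and Mella, 2024).

By Theorem 1, no criterion over the reals can pass $\rho$ for generic positive factors. This includes criteria that use nonnegativity, such as that of Wang and Yuan (2026). For three classifiers and large $d$, Theorem 3 passes even the largest complex rank of any $d\times d\times d$ tensor, which is at most $d^2/2+O(d)$ (Atkinson and Stephens, 1979).

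Discreteness of the factors has been used for uniqueness of matrix factorizations, for example by Kueng and Tropp (2021). We know of no published result giving uniqueness a constant factor beyond $\rho$ for tensors with dense random integer factors.

### 4.3. Bourgain, Demeter and Guth

That integer points can be nearly determined by fewer moments than unknowns is familiar from Vinogradov's mean value theorem (Bourgain et al., 2016). It extends to several multidimensional systems (Guo and Zhang, 2019; Guo and Zorin-Kranich, 2020). Those theorems count all collisions, and Section 2.2 shows that the corresponding count is too large for our purpose.

Alternating between larger balls and lower-degree decoupling is the method of Bourgain et al. (2016). Freezing directions over short ranges of scales follows Guth (2015). Removing the radial variable $\lambda$ one step at a time follows Pramanik and Seeger (2007). The ingredients specific to our problem are the spread configurations, the graph estimate behind (5), and the held-back response that turns a short list into uniqueness.

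### 4.4. What is not proved

For balanced samples we do not locate the exact threshold. With three classifiers it lies between $(2/3-o(1))d^2$ and $d^2$. For balanced binary samples beyond $\rho$, we obtain a short list and not uniqueness.

The theorems require exact sample independence, which a sample drawn from an independent distribution will rarely satisfy. They also give no efficient algorithm for finding the explanation.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

Anonymous. Supplement: Algebraic ground truth inference for possibly independent binary classifiers via data moments. Manuscript.

Atkinson, M. D. and Stephens, N. M. On the maximal multiplicative complexity of a family of bilinear forms. *Linear Algebra and its Applications*, 27, 1979.

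Bennett, J., Carbery, A., Christ, M., and Tao, T. Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities. *Mathematical Research Letters*, 17, 2010.

Blomenhofer, A. T. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv preprint, 2023.

Bocci, C. and Chiantini, L. On the identifiability of binary Segre products. *Journal of Algebraic Geometry*, 22, 2013.

Bourgain, J., Demeter, C., and Guth, L. Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. *Annals of Mathematics*, 184, 2016.

Chiantini, L. and Ciliberto, C. Weakly defective varieties. *Transactions of the American Mathematical Society*, 354, 2002.

Corrada-Emmanuel, A. Algebraic evaluation theorems. arXiv:2412.16238, 2024.

Corrada-Emmanuel, A., Pantridge, E., Zahrebelski, E., Chaganti, A., and Simeonov, S. Independence tests without ground truth for noisy learners. arXiv:2010.15662, 2020.

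Guo, S., Oh, C., Zhang, R., and Zorin-Kranich, P. Decoupling inequalities for quadratic forms. *Duke Mathematical Journal*, 172, 2023.

Guo, S. and Zhang, R. On integer solutions of Parsell–Vinogradov systems. *Inventiones Mathematicae*, 218, 2019.

Guo, S. and Zorin-Kranich, P. Decoupling for moment manifolds associated to Arkhipov–Chubarikov–Karatsuba systems. *Advances in Mathematics*, 360, 2020.

Guth, L. A short proof of the multilinear Kakeya inequality. *Mathematical Proceedings of the Cambridge Philosophical Society*, 158, 2015.

Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 1977.

Kueng, R. and Tropp, J. A. Binary component decomposition part I: the positive-semidefinite case. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

Massarenti, A. and Mella, M. Bronowski's conjecture and the identifiability of projective varieties. *Duke Mathematical Journal*, 173, 2024.

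Nordstrom, A. W. and Robinson, J. P. An optimum nonlinear code. *Information and Control*, 11, 1967.

Pramanik, M. and Seeger, A. $L^p$ regularity of averages over curves and bounds for associated maximal operators. *American Journal of Mathematics*, 129, 2007.

Wang, H. and Yuan, M. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.
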